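\documentclass[prl,onecolumn]{revtex4}
\usepackage{amsmath,amsfonts,amssymb}
\def\N{\mathbb N}
\def\R{\mathbb R}
\def\E{\mathbb E}
\def\Sph{\mathbb S}
\def\cP{{\cal P}}
\def\tq{\tilde q}
\def\eps{\varepsilon}
\def\qed{\hfill$\Box$}

\begin{document}
\title{The Size of the Reservoir in the Extended Variational Principle
for the SK Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The variational principle of Aizenman, Sims and Starr expresses the free
energy of the SK model through the addition of $M$ spins to an optimal
reservoir, which in its derivation is much larger than $M$. We determine
how large the reservoir has to be, measuring its size by the rank $N$ of
its overlap kernel. At any positive temperature and any uniform field, as
$M\to\infty$ with $N/M\to\lambda>0$, the restricted principle yields the
correct free energy if and only if $\lambda\ge\chi^2$, where
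$\chi=\beta(1-\langle q\rangle)$ is the local susceptibility of the Parisi
solution. Thus $N=M$ always suffices, and in the zero-field glass phase no
smaller ratio does. Below the threshold we bound the restricted optimum
from above by a Parisi formula with an explicit penalty, and prove that
this bound is exact in a replica symmetric regime.
\end{abstract}
\maketitle

\noindent{\em Introduction \qquad}
In the cavity method one studies a mean-field spin glass by attaching a few
spins to a large system, which serves as a reservoir. For the
Sherrington-Kirkpatrick (SK) model~\cite{SK}, Aizenman, Sims and
Starr~\cite{ASS} turned this picture into a variational principle. Every
reservoir, described only by weights and overlaps, gives an upper bound on
the pressure, and the best bound becomes exact as the number $M$ of added
spins grows. Ruelle's cascades~\cite{Ru} give Guerra's bound~\cite{Gue},
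which Talagrand proved to be sharp~\cite{Tal}.

Both standard choices of an optimal reservoir are very large. The cascades
have overlap kernels of infinite rank. The SK system of $N$ spins, used
in~\cite{ASS}, comes with an error estimate $O(M/N)$, which is removed by
sending $N\to\infty$ first. Moreover, Arguin and Chatterjee~\cite{ArC}
showed that a stochastically stable overlap structure is carried either by
a single vector or by an infinite dimensional set.

This leads to a question which does not seem to have been raised: must the
reservoir be much larger than the block which is added to it, and if not,
how small can it be? The closest earlier result that we know is the
computation by Chen, Issa and Mourrat~\cite{CIM} of the free energy of
balanced multi-species models with centered spins, a class introduced
in~\cite{BS}. For the bipartite model it can be read as saying that, in
zero field, $M$ free Ising spins form an optimal reservoir. It does not
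cover nonzero fields, and it does not exclude smaller reservoirs.

Here we find the exact threshold, at all positive temperatures and in all
uniform fields. Its necessity rests on a bound on the susceptibility of an
{\em arbitrary} reservoir, which follows from the undetectability of a weak
rank-one perturbation of a Gaussian matrix. For sufficiency we construct
spherical reservoirs which imitate any Parisi order parameter that obeys
this bound.

\medskip
\noindent{\em The model \qquad}
Fix $\beta>0$ and $h\in\R$. For $\sigma\in\{\pm1\}^M$ let $K_M(\sigma)$ be
centered Gaussian with covariance $\frac M2q^2$, where
$q=\frac1M\sum_j\sigma_j\sigma'_j$. The pressure is
\[
 P_M=\frac1M\,\E\log\sum_\sigma
 e^{\beta K_M(\sigma)+\beta h\sum_j\sigma_j},
 \qquad P=P(\beta,h)=\lim_{M\to\infty}P_M .
\]
An order parameter is the distribution function $x$ of a probability
measure $dx$ on $[0,1]$. Put $\hat x(q)=\int_q^1x(s)\,ds$, and let
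$\Phi_x(q,y)$ solve
\[
 \partial_q\Phi_x+\tfrac{\beta^2}2\big(\Phi_x''+x\,(\Phi_x')^2\big)=0,
 \qquad \Phi_x(1,y)=\log2\cosh y .
\]
With $\Phi(x)=\Phi_x(0,\beta h)$, the Parisi formula~\cite{Tal} reads
\[
 P=\min_x\cP(x),\qquad
 \cP(x)=\Phi(x)-\frac{\beta^2}2\int_0^1\hat x(q)\,dq .
\]
The minimizer $x_*$ is unique~\cite{AuC}. The local susceptibility is
\begin{equation}
 \chi=\beta\,\hat x_*(0)=\beta\Big(1-\int q\,dx_*(q)\Big).
\end{equation}

We use the following standard facts (\cite{AuC,JT}; they are collected in
Sections~2 and~3 of~\cite{Lop2}). The $y$-derivatives of $\Phi_x$ are
bounded uniformly in $x$. They, and $\Phi(x)$, are continuous in
$x\in L^1$. Let $dY=\beta^2x\,\Phi_x'\,dq+\beta\,dW$ with $Y_0=\beta h$,
and let $\Gamma_x(q)=\E\,\Phi'_x(q,Y_q)^2\in[0,1]$. Then $\Gamma_x$ is
$C^1$, and
\begin{equation}\label{eq:facts}
 \Gamma_x'=\beta^2\,\E\,\Phi_x''(q,Y_q)^2,\qquad
 \frac d{dq}\E\,\Phi_x''(q,Y_q)=-x\,\Gamma_x',\qquad
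 \frac{\delta\Phi(x)}{\delta x(q)}=\frac{\beta^2}2\,\Gamma_x(q).
\end{equation}
Also, $\Gamma_{x_*}(q)=q$ on the support of $dx_*$. Since
$\Phi''_x=1-(\Phi_x')^2$ at $q=1$, integration of the second relation gives
\begin{equation}\label{eq:chi}
 \Phi_{x_*}''(0,\beta h)=1-\int\Gamma_{x_*}\,dx_*=\chi/\beta .
\end{equation}

\medskip
\noindent{\em The Variational Principle at Finite Rank \qquad}
A random overlap structure (ROSt) is a random family of summable weights
$\xi_\alpha$, together with a positive semidefinite kernel
$\tq_{\alpha,\alpha'}$ which equals $1$ on the diagonal~\cite{ASS}.

\smallskip
\noindent{\bf Definition (Size of a ROSt):} A ROSt has {\em size at most
$N$} if its kernel has rank at most $N$ almost surely.
\smallskip

Any system of $N$ Ising or spherical spins, with whatever interaction, is
of this kind. The states of such a ROSt may be identified with points
$\alpha$ of the unit sphere $\Sph\subset\R^N$, with
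$\tq=\alpha\cdot\alpha'$, and its weights with a measure $\xi$ on $\Sph$.
The cavity fields are $g_j\cdot\alpha$ and
$\kappa_\alpha=\alpha\cdot J\alpha$, where the vectors $g_j$ and the
$N\times N$ matrix $J$ have independent standard Gaussian entries. The
functional of~\cite{ASS} is $G_M(\xi)=[A(\xi)-B(\xi)]/M$, with
\begin{equation}
 A(\xi)=\E\log\int\prod_{j=1}^M2\cosh\beta(g_j\cdot\alpha+h)\,\xi(d\alpha),
 \qquad
 B(\xi)=\E\log\int e^{\beta\sqrt{M/2}\,\kappa_\alpha}\,\xi(d\alpha).
\end{equation}

Let $G_{M,N}$ be the infimum of $G_M$ over ROSt's of size at most $N$.
By~\cite{ASS}, $G_{M,N}\ge P_M$. The functional does not change when $\xi$
is normalized, and at fixed $M,N$ it is weakly continuous on probability
measures. Hence the infimum is the same whether $\xi$ is deterministic or
random, atomic or not. Our main result is:

\smallskip
\noindent{\bf Theorem 1} {\em Let $\beta>0$, $h\in\R$, and let
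$M,N\to\infty$ with $N/M\to\lambda\in(0,\infty)$.

\noindent{\em i.} The restricted principle is exact if and only if
$\lambda\ge\chi^2$:
\begin{equation}\label{eq:main}
 \lim G_{M,N}=P\quad\text{if }\lambda\ge\chi^2,\qquad
 \liminf G_{M,N}>P\quad\text{if }\lambda<\chi^2 .
\end{equation}
One always has $\chi\le1$, and $\chi=\min(\beta,1)$ when $h=0$.

\noindent{\em ii.} For every $\lambda$,
\begin{equation}\label{eq:curve}
 \limsup G_{M,N}\ \le\ \inf_x\cP_\lambda(x),\qquad
 \cP_\lambda(x)=\cP(x)+\frac12\int_0^1
 \frac{\big(\beta\hat x(q)-\sqrt\lambda\big)_+^2}{\hat x(q)}\,dq .
\end{equation}

\noindent{\em iii.} Let $\beta'\ge\beta$, and suppose that the SK model at
$(\beta',\beta h/\beta')$ is replica symmetric, with order parameter
$1_{[q',1]}$. If $\sqrt\lambda=\beta^2/\beta'-\beta'q'$, then
$\lim G_{M,N}=\inf_x\cP_\lambda(x)$.}
\smallskip

In particular $P=\lim_MG_{M,M}$ for all $\beta$ and $h$. The replica
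symmetry assumed in {\em iii} holds up to the de Almeida-Thouless
line~\cite{Lop0}. For example, when $h=0$ and $\beta\le1$, part {\em iii}
covers $\beta^4\le\lambda\le\beta^2$, where its proof gives
\[
 \lim G_{M,N}=\log2+\frac{\beta^2}2-\beta\sqrt\lambda
 +\frac\lambda4\Big(3+\log\frac{\beta^2}\lambda\Big).
\]

\medskip
\noindent{\em Proof \quad}
We first derive a lower bound which applies to every reservoir. We then
construct reservoirs which prove {\em ii}. The first half of
(\ref{eq:main}) follows from {\em ii} and $G_{M,N}\ge P_M$, because
$\cP_\lambda(x_*)=P$ when $\lambda\ge\chi^2$. Part {\em iii} comes last.

\smallskip
{\em The lower bound.}
Let $\xi$ be a probability measure on $\Sph$. For a polynomial $C(q,\tq)$
with nonnegative coefficients, let $X(\sigma,\alpha)$ be centered Gaussian
with covariance $M\,C(q,\tq)$, and set
\[
 F[C]=\frac1M\,\E\log\sum_\sigma\int
 e^{X(\sigma,\alpha)+\beta h\sum_j\sigma_j}\,\xi(d\alpha).
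\]
Gaussian interpolation, as in~\cite{Gue,ASS}, gives
\begin{equation}\label{eq:comp}
 F[C]-F[C']\ \le\ \tfrac12\big[\Delta(1,1)-\min_{[-1,1]^2}\Delta\big],
 \qquad \Delta=C-C' .
\end{equation}
The dimension enters only through the next estimate. It says that Gaussian
pair couplings limit the response of any reservoir to a random field. The
second moment computation in its proof is the one used for spiked matrices
in~\cite{MRZ}.

\smallskip
\noindent{\bf Lemma 2} {\em If $C$ contains the term $\frac u2\tq^2$ with
$u>0$, then for each $v\ge0$, uniformly in $\xi$,
\[
 F[C+v\tq]\ \le\ F[C]+\frac v2\sqrt{\frac\lambda u}+o(1).
\]}

To prove this, write $X$ as $\sqrt{Mu/2}\,\kappa_\alpha$ plus an
independent field. Condition on that field, and absorb it into $\xi$
together with the sum over $\sigma$. The function
\[
 L(J)=\log\int e^{\sqrt{Mu/2}\,\alpha\cdot J\alpha}\,\xi(d\alpha)
\]
has variance at most $Mu/2$, by the Gaussian Poincar\'e inequality. The
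term $v\tq$ adds $\sqrt{Mv}\,g\cdot\alpha$ to the exponent, with $g$ an
independent standard Gaussian vector. For $e=g/|g|$ and $0<\theta<1$,
\[
 \sqrt{Mv}\,g\cdot\alpha\ \le\ \frac{\theta\sqrt{MNu}}2\,(e\cdot\alpha)^2
 +\frac{Mv\,|g|^2}{2\theta\sqrt{MNu}} .
\]
The first term on the right amounts to replacing $J$ by
$J+\theta\sqrt{N/2}\,ee^{T}$. Let $\rho$ be the density of the law of this
matrix with respect to the law of $J$. With $e'$ an independent copy of
$e$,
\[
 \E\rho^2=\E\,e^{\theta^2N(e\cdot e')^2/2}\ \le\ (1-\theta^2)^{-1/2},
\]
since the even moments of $\sqrt N\,e\cdot e'$ are at most those of a
standard Gaussian. By the Schwarz inequality, the replacement changes
$\E L$ by at most $(1-\theta^2)^{-1/4}\sqrt{Mu/2}=o(M)$. The second term
has mean $\frac{Mv}{2\theta}\sqrt{N/(Mu)}$. Dividing by $M$, and letting
$\theta\uparrow1$ after $M\to\infty$, proves Lemma~2.

\smallskip
Let $P_M^w$, with limit $P^w$, be the SK pressure in the fields
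$h+\sqrt w\,z_j$, where the $z_j$ are independent standard Gaussians. The
Parisi formula holds for $P^w$ with $\Phi(x)$ replaced by
$\E\,\Phi_x(0,\beta h+\beta\sqrt w\,z)$~\cite{Tal}. Uniformly in $x$, the
latter equals $\Phi(x)+\frac12\beta^2w\,\Phi''_x(0,\beta h)+O(w^2)$. By
compactness and uniqueness the minimizers tend to $x_*$ as $w\downarrow0$,
so (\ref{eq:chi}) yields
\begin{equation}\label{eq:Pw}
 P^w=P+\tfrac12\beta\chi\,w+o(w).
\end{equation}

Now let $C_t=\beta^2[\,t\,q\tq+\frac{1-t}2(q^2+\tq^2)]$ and $0<t<1$. We
apply (\ref{eq:comp}) with
$\Delta=\beta^2[\frac t2(q-\tq)^2+w(q-\tq)]$, and then Lemma~2:
\begin{align*}
 P_M^w+\frac{B(\xi)}M=F[C_0+\beta^2wq]
 &\le F[C_t+\beta^2w\tq]+\frac{\beta^2w^2}{4t}\\
 &\le F[C_t]+\frac{\beta w}2\sqrt{\frac\lambda{1-t}}
 +\frac{\beta^2w^2}{4t}+o(1).
\end{align*}
By (\ref{eq:comp}) again, $F[C_t]\le F[C_1]=A(\xi)/M$. Therefore
\begin{equation}\label{eq:lower}
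 \liminf G_{M,N}\ \ge\ P^w-\frac{\beta w}2\sqrt{\frac\lambda{1-t}}
 -\frac{\beta^2w^2}{4t}.
\end{equation}
If $\lambda<\chi^2$, choose $t$ with $\lambda/(1-t)<\chi^2$. By
(\ref{eq:Pw}), the right side exceeds $P$ for small $w>0$. This is the
second half of (\ref{eq:main}).

Lemma~2 also applies to the SK model itself. Take $N=M$,
$\xi\propto\sum_{\tau\in\{\pm1\}^M}e^{\beta h\sum_j\tau_j}
\delta_{\tau/\sqrt M}$, $C=\frac12\beta^2\tq^2$ and $v=\beta^2w$. The
result is $P^w\le P+\beta w/2$, so $\chi\le1$. Now let $h=0$. For
$\beta\le1$ one has $x_*\equiv1$ and $\chi=\beta$. For $\beta>1$,
Lopatto~\cite{Lop1} proved that the support of $dx_*$ is an interval
$[0,q_\beta]$ with $q_\beta>0$. Hence $\Gamma'_{x_*}(0)=1$, which by
(\ref{eq:facts}) and (\ref{eq:chi}) means $\chi=1$.

\smallskip
{\em The reservoirs.}
Since $\cP_\lambda$ is continuous in $L^1$, it suffices for {\em ii} to
consider step functions. Let $dx$ have mass $m_{l+1}-m_l$ at $q_l$, where
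\[
 0=m_0<m_1<\dots<m_k<m_{k+1}=1,\qquad 0\le q_0\le\dots\le q_k<1 .
\]
For $0\le l\le k$ put $s_l=\hat x(q_l)$ and $a_l=s_l+m_lq_l$. Then
$s_k=1-q_k$, and $a_l=s_{l-1}+m_lq_{l-1}$ for $l\ge1$. The function
$\hat x$ is concave, and
\begin{equation}\label{eq:hull}
 \hat x(q)=\min\big\{1-q,\ \min_l\,(a_l-m_lq)\big\}.
\end{equation}
We shall need the Crisanti-Sommers entropy~\cite{CS}
\[
 S(x)=\frac12\int_0^1\Big(\frac1{\hat x(q)}-\frac1{1-q}\Big)dq
 =\frac12\Big[\frac{q_0}{s_0}
 +\sum_{l=1}^k\frac1{m_l}\log\frac{s_{l-1}}{s_l}+\log s_k\Big].
\]

Let $(v_\gamma)_{\gamma\in\N^k}$ be the normalized weights of the Ruelle
cascade with parameters $m_1,\dots,m_k$. Write $\gamma|l$ for the ancestor
of $\gamma$ at depth $l$, and $\gamma\wedge\gamma'$ for the depth of the
last common ancestor. Attach independent standard Gaussian vectors
$z\in\R^N$ to all vertices of the tree, including the root. For
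$r\in[0,\infty)^{k+1}$, with $d\alpha$ the uniform probability on $\Sph$,
define
\begin{equation}\label{eq:res}
 \xi_r(d\alpha)=\sum_\gamma v_\gamma\,e^{\sqrt N\,Z_\gamma\cdot\alpha}\,
 d\alpha,\qquad Z_\gamma=\sum_{l=0}^k\sqrt{r_l}\,z_{\gamma|l}.
\end{equation}
The tree affects only the weights, so this reservoir has size at most $N$.

We recall two properties of the cascade (\cite{Pan}, Chapter~2). Let
$X_\gamma=X^{(k)}(z_{\gamma|0},\dots,z_{\gamma|k})$, and suppose that the
recursion $X^{(l-1)}=m_l^{-1}\log\E_l\,e^{m_lX^{(l)}}$ stays finite, where
$\E_l$ averages over the vector at depth $l$.
\begin{enumerate}
\item[(R1)] Given the vector at the root,
$\log\sum_\gamma v_\gamma e^{X_\gamma}-X^{(0)}$ has mean zero, and its
variance is bounded in terms of the $m_l$ alone. (It is the difference of
two variables, each distributed as the logarithm of the total mass of the
unnormalized cascade.)
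\item[(R2)] For two leaves sampled with weights proportional to
$v_\gamma e^{X_\gamma}$, the averaged probability of
$\gamma\wedge\gamma'\ge l$ is $1-m_l$.
\end{enumerate}

The next lemma is a Gaussian computation of the kind familiar from
spherical models~\cite{CS,CM}. Its point is the choice (\ref{eq:r}).

\smallskip
\noindent{\bf Lemma 3} {\em {\em (a)} For any step function $x$ as above,
uniformly in $r$,
\[
 \frac1N\,\E\log\xi_r(\Sph)\ \le\ S(x)
 +\frac12\sum_l\Big(a_l+\frac1N\Big)r_l+o(1).
\]
{\em (b)} Let $b=\beta/\sqrt\lambda$, assume that $b\,s_0<1$, and let
\begin{equation}\label{eq:r}
 r_0=q_0\Big(\frac1{s_0^2}-b^2\Big),\qquad
 r_l=(q_l-q_{l-1})\Big(\frac1{s_{l-1}s_l}-b^2\Big)\quad(1\le l\le k).
\end{equation}
Then $\liminf\frac1NB(\xi_r)\ge S(x)+\frac12\,a\cdot r
+\frac{b^2}2\int_0^1\hat x\,dq$.}
\smallskip

For $c>\sum_lm_lr_l$ put $c_l=c-\sum_{j>l}m_jr_j$. By (R1),
\begin{equation}\label{eq:phi}
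 \frac1N\,\E\log\sum_\gamma v_\gamma\int_{\R^N}
 e^{Z_\gamma\cdot y-\frac c2|y|^2}\frac{dy}{(2\pi)^{N/2}}
 =\phi(c):=\frac12\Big[\frac{r_0}{c_0}
 +\sum_{l=1}^k\frac1{m_l}\log\frac{c_l}{c_{l-1}}-\log c_k\Big].
\end{equation}
Let $\pi_l=c_ls_l$. From $m_lr_l=c_l-c_{l-1}$ and the two expressions for
$a_l$ we get
\begin{equation}\label{eq:ar}
 a\cdot r=s_0r_0-q_0c_0+c-\pi_k+\sum_{l=1}^k\frac{\pi_l-\pi_{l-1}}{m_l}.
\end{equation}

For (a), note that the spherical average of $e^{Z\cdot y}$ increases with
$|y|$, and that the shell $N\le|y|^2\le N+1$ has volume
$(2\pi e)^{N/2}e^{o(N)}$. Restricting (\ref{eq:phi}) to this shell gives
\[
 \frac1N\,\E\log\xi_r(\Sph)\le\phi(c)+\frac{c-1}2+\frac c{2N}+o(1),
\]
where the last term depends only on $N$. Choose $c=1/s_0+\sum_lm_lr_l$, so
that $\pi_0=1$. Then (\ref{eq:ar}) yields
\[
 2\phi(c)+c-1-2S(x)-a\cdot r
 =-\sum_{l=1}^k\Big(\frac1{m_l}-\frac1{m_{l+1}}\Big)
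 (\pi_l-1-\log\pi_l)\ \le\ 0,
\]
which proves (a).

For (b), let $T=(J+J^T)/\sqrt{2N}$ and $b_N=\beta\sqrt{M/N}\to b$. At
$y=\sqrt N\alpha$ one has
$\beta\sqrt{M/2}\,\kappa_\alpha=\frac12b_N\,y\cdot Ty$. In probability,
$\|T\|\to2$ and the spectral distribution of $T$ tends to the semicircle
law $\nu$ on $[-2,2]$. Put $c^*=1/s_k+b^2s_k$. By (\ref{eq:r}), at $c=c^*$
one has $c_l=1/s_l+b^2s_l>2b$ for all $l$. The cascade recursion
factorizes in an eigenbasis of $T$. Thus (R1) and the law of large numbers
give, for each $c$ near $c^*$,
\begin{equation}\label{eq:gauss}
 \frac1N\log\sum_\gamma v_\gamma\int
 e^{Z_\gamma\cdot y+\frac12b_Ny\cdot Ty-\frac c2|y|^2}
 \frac{dy}{(2\pi)^{N/2}}
 \ \longrightarrow\ \bar\phi(c):=\int\phi(c-b\omega)\,\nu(d\omega)
\end{equation}
in probability. At $c=c^*$ the semicircle integrals are
\[
 \int\frac{d\nu}{c_l-b\omega}=s_l,\qquad
 \int\frac{d\nu}{(c_l-b\omega)^2}=\frac1{s_l^{-2}-b^2},\qquad
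 \int\log(c_l-b\omega)\,d\nu=\frac{b^2s_l^2}2-\log s_l .
\]
We insert these, and use (\ref{eq:ar}) with $\pi_l=1+b^2s_l^2$, together
with $2\int\hat x=2q_0s_0+\sum_{l\ge1}(s_{l-1}^2-s_l^2)/m_l+s_k^2$. The
result is
\begin{gather}
 -2\bar\phi'(c^*)=s_k+\sum_{l=1}^k\frac{s_{l-1}-s_l}{m_l}+q_0=1,
 \label{eq:norm}\\
 2\bar\phi(c^*)=2S(x)-b^2\!\int\hat x,\qquad
 a\cdot r=c^*-1-2b^2\!\int\hat x .\nonumber
\end{gather}
So the bound claimed in (b) equals $\bar\phi(c^*)+(c^*-1)/2$.

It remains to return to the sphere. Fix $\eps>0$. Since $\bar\phi$ is
strictly convex, (\ref{eq:norm}) gives $-2\bar\phi'(c)\in(1-\eps,1)$ for
$c$ slightly above $c^*$. By (\ref{eq:gauss}) and the exponential Chebyshev
inequality, the shell $1-\eps\le|y|^2/N\le1$ then carries a fraction
$1-o(1)$ of the integral, in probability. On this shell, with
$\alpha=y/|y|$ and with probability tending to one,
\[
 \tfrac12b_N\,y\cdot Ty\le\beta\sqrt{M/2}\,\kappa_\alpha+2b\eps N .
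\]
As $\kappa$ is even, we may replace $e^{Z_\gamma\cdot y}$ by
$\cosh(Z_\gamma\cdot y)\le\cosh(\sqrt NZ_\gamma\cdot\alpha)$. The shell has
volume at most $(2\pi e)^{N/2}$. Hence, in probability,
\[
 \frac1N\log\int e^{\beta\sqrt{M/2}\,\kappa_\alpha}\,\xi_r(d\alpha)
 \ \ge\ \bar\phi(c)+\frac{c(1-\eps)-1}2-2b\eps-o(1).
\]
By Jensen's inequality the left side is at least
$b_N\,{\rm tr}\,T/(2N)$, which tends to zero in $L^1$. So Fatou's lemma
applies, and letting $c\downarrow c^*$ and $\eps\downarrow0$ proves
Lemma~3.

\smallskip
The numerator $A(\xi_r)$ is the free energy of a bipartite model, for which
the usual interpolation has no definite sign. We bound it by Mourrat's
method of contact points~\cite{Mou}, adding one spin at a time. The method
has been adapted to perceptrons in~\cite{CCGM} (see also~\cite{OAI}). We
give the argument in the form needed here.

\smallskip
\noindent{\bf Lemma 4} {\em For any step function $x$ as above and any
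fixed $r\in[0,\infty)^{k+1}$,
\[
 \limsup\frac1MA(\xi_r)\ \le\ \Phi(x)
 +\lambda\Big(S(x)+\frac12\,a\cdot r\Big).
\]}

The proof uses the following consequence of Panchenko's ultrametricity
theorem and Talagrand's positivity principle (\cite{Pan}, Chapters~1--3).
Consider a sequence of random probability measures $\langle\cdot\rangle$ on
unit spheres. Suppose that for all $n\ge2$, $p\ge1$ and all continuous
functions $f$ of the overlaps of $n$ replicas,
\begin{equation}\label{eq:GG}
 n\,\E\langle f\,\tq_{1,n+1}^{\,p}\rangle
 -\E\langle f\rangle\,\E\langle\tq_{1,2}^{\,p}\rangle
 -\sum_{i=2}^n\E\langle f\,\tq_{1,i}^{\,p}\rangle\ \to\ 0 ,
\end{equation}
which are the Ghirlanda-Guerra identities. Suppose also that the law of
$\tq_{1,2}$ converges. Then the limit is carried by $[0,1]$, and its
distribution function $\tilde x$ satisfies
\begin{equation}\label{eq:cav}
 \E\log\langle2\cosh\beta(g\cdot\alpha+h)\rangle\ \to\ \Phi(\tilde x).
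\end{equation}

Fix $\eps>0$ and put $\delta=N^{3/8}$. Below, $K$ denotes constants which
do not depend on $N$ or $j$. Let $U_p(\alpha)$, $1\le p\le N$, be
independent centered Gaussian fields with covariances $\tq^{\,p}$. For
$0\le j\le M$ and $u\in[0,3]^N$ let
\[
 {\cal Z}_j(r,u)=\int e^{\delta\sum_p2^{-p}u_pU_p(\alpha)}
 \prod_{i=1}^j2\cosh\beta(g_i\cdot\alpha+h)\ \xi_r(d\alpha),
 \qquad A_j=\E\log{\cal Z}_j .
\]
Write $\langle\cdot\rangle$ for the associated Gibbs average over
$(\alpha,\gamma)$. Jensen's inequality gives $A_j\ge0$ and
\begin{equation}\label{eq:inc}
 0\le A_{j+1}-A_j=\E\log\langle2\cosh\beta(g_{j+1}\cdot\alpha+h)\rangle
 \le K .
\end{equation}
Gaussian integration by parts gives
\begin{equation}\label{eq:der}
 \partial_{r_l}A_j=\frac N2\Big(1-\E\big\langle\tq\,
 1_{\gamma\wedge\gamma'\ge l}\big\rangle\Big),\qquad
 \partial_{u_p}A_j=\delta^24^{-p}u_p\big(1-\E\langle\tq^{\,p}\rangle\big).
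\end{equation}
Both derivatives are nonnegative. Define
\[
 V_j=\max_{r\in[\eps,\infty)^{k+1},\ u\in[1,3]^N}
 \Big\{A_j(r,u)-\frac N2\sum_l(a_l+\eps)r_l
 -6\delta^2\sum_p4^{-p}(u_p-2)^2\Big\}.
\]
By Lemma~3(a), (\ref{eq:inc}) and (\ref{eq:der}), for large $N$ the
expression in braces is at most $KN-\frac14\eps N\sum_lr_l$. Since
$V_j\ge-KN$, the maximum is attained, and only at points with $|r|\le K$.
By (\ref{eq:der}), a maximizer has $2\le u_p\le5/2$ for all $p$. Lemma~3(a)
also gives $V_0\le NS(x)+o(N)$. We claim that
\begin{equation}\label{eq:step}
 \limsup\ \max_{j<M}\,(V_{j+1}-V_j)\ \le\ \Phi(x)+\beta^2\eps/2 .
\end{equation}

Take any sequence $j=j(M)<M$, and let $(r,u)$ be a maximizer for
$V_{j+1}$. Then $V_{j+1}-V_j\le(A_{j+1}-A_j)(r,u)$. By (\ref{eq:inc}), the
point $(r,u)$ also comes within $K$ of the maximum which defines $V_j$.
This has two consequences for the Gibbs measure of ${\cal Z}_j(r,u)$.

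First we vary $u_p$. Let $\varphi(\tau)=\log{\cal Z}_j(r,u+\tau e_p)$,
where $e_p$ is a coordinate vector, and take $\tau=N^{-1/8}$. Near
maximality gives
\[
 \E[\varphi(\tau)+\varphi(-\tau)-2\varphi(0)]\le K(\delta^2\tau^2+1)
 \le K\sqrt N .
\]
Each of the three terms has variance at most $KN$. Indeed, by (R1) it
differs by $O(1)$ in $L^2$ from the corresponding $X^{(0)}$, which is a
$K\sqrt N$-Lipschitz function of the $g_i$, the root vector and the
Gaussian coefficients of the fields $U_p$. Put $U=\delta2^{-p}U_p(\alpha)$
and $\bar U=\E[\varphi(\tau)-\varphi(-\tau)]/(2\tau)$. By Jensen's
inequality,
\[
 \tau\langle|U-\bar U|\rangle\le\log\langle2\cosh\tau(U-\bar U)\rangle
 \le\log2+\max_\pm\big[\varphi(\pm\tau)-\varphi(0)\mp\tau\bar U\big].
\]
Both expressions under the maximum have mean equal to half the second
difference above. Hence
$\E\langle|U-\bar U|\rangle\le KN^{5/8}=o(\delta^2)$, and so
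$\E\langle f\,U(\alpha^1)\rangle-\E\langle f\rangle\,\E\langle U\rangle
=o(\delta^2)$. By Gaussian integration by parts, this difference is
$-\delta^24^{-p}u_p$ times the left side of (\ref{eq:GG}). Thus
(\ref{eq:GG}) holds. Along a subsequence, (\ref{eq:cav}) then gives
$(A_{j+1}-A_j)(r,u)\to\Phi(\tilde x)$.

Next we vary $r_l$, with $\tau=N^{-1/2}$. As $A_j$ is convex in
$\sqrt{r_l}$, and $r_l\ge\eps$,
\[
 \tau\Big(1-\frac\tau{4\eps}\Big)\partial_{r_l}A_j
 \le A_j(r+\tau e_l,u)-A_j(r,u)\le\frac N2(a_l+\eps)\tau+K .
\]
By (\ref{eq:der}), this says that
$\E\langle\tq\,1_{\gamma\wedge\gamma'\ge l}\rangle\ge1-a_l-\eps-o(1)$.
Using (R2), for every $q\in[0,1]$ and every $l$ we obtain
\[
 \int_q^1(1-\tilde x)=\lim\E\langle(\tq-q)_+\rangle
 \ge\limsup\E\big\langle(\tq-q)1_{\gamma\wedge\gamma'\ge l}\big\rangle
 \ge1-a_l-\eps-q(1-m_l).
\]
In view of (\ref{eq:hull}), the function $D(q)=\int_q^1(\tilde x-x)$ is
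therefore at most $\eps$. For any order parameter on the segment from $x$
to $\tilde x$, the function $\Gamma$ is nondecreasing with values in
$[0,1]$. Hence
\[
 \int_0^1(\tilde x-x)\,\Gamma\,dq=D(0)\Gamma(0)+\int_0^1D\,\Gamma'\,dq
 \le\eps .
\]
By (\ref{eq:facts}), $\Phi(\tilde x)\le\Phi(x)+\beta^2\eps/2$, which proves
(\ref{eq:step}).

Finally let $r$ be the vector in the statement of the lemma. Raising each
$r_l$ by $\eps$, and each $u_p$ from $0$ to $2$, can only increase $A_M$.
Thus
\[
 A(\xi_r)\le V_M+\frac N2\sum_l(a_l+\eps)(r_l+\eps).
\]
Summing (\ref{eq:step}) over $j$, using the bound on $V_0$, and letting
$\eps\downarrow0$ proves Lemma~4.

\smallskip
{\em The upper bound.}
Given a step function $x$ and $0<\theta<1$, let $q_c$ be the smallest $q$
with $\hat x(q)\le\theta/b$. Define $x^\flat$ by keeping the $m_l$ and
replacing each $q_l$ by $\max(q_l,q_c)$. Then
$\hat x^\flat=\min(\hat x,\theta/b)$. Let $r$ be given by (\ref{eq:r}) for
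$x^\flat$.

For $l\ge1$, either $q_l\le q_c$ and $r_l=0$, or else $a_l=a_l^\flat$. For
$l=0$, either $s_0^\flat=s_0$ or $s_0^\flat=\theta/b$. Consequently
\[
 (a-a^\flat)\cdot r=(s_0-s_0^\flat)\,r_0\le b^2(\theta^{-2}-1).
\]
We apply Lemma~4 with $x$, and Lemma~3(b) with $x^\flat$, to the same
reservoir $\xi_r$. Since $\lambda b^2=\beta^2$,
\[
 \limsup G_M(\xi_r)\le\Phi(x)-\frac{\beta^2}2\int_0^1\hat x^\flat\,dq
 +\frac\lambda2\int_0^1\Big(\frac1{\hat x}-\frac1{\hat x^\flat}\Big)dq
 +\frac{\beta^2}2(\theta^{-2}-1).
\]
As $\theta\uparrow1$ the right side tends to $\cP_\lambda(x)$. This proves
{\em ii}, and completes {\em i}.

\smallskip
{\em The replica symmetric regime.}
Integration over $u$ shows that, for any $x$,
\begin{equation}\label{eq:alt}
 \cP_\lambda(x)=\Phi(x)-\int_0^{\beta^2}I_x(u)\,du,\qquad
 I_x(u)=\frac12\int_0^1\min\big(\hat x(q),\sqrt{\lambda/u}\,\big)\,dq .
\end{equation}
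Under the assumptions of {\em iii}, put $\tilde\beta=\beta^2/\beta'\le\beta$
and $q_0=\beta'q'/\tilde\beta$. Then $\sqrt\lambda=\tilde\beta(1-q_0)$ and
$\beta^2q_0=\beta'^2q'$. Let $x=1_{[q_0,1]}$ and
$\Lambda=\E\log2\cosh\beta(\sqrt{q_0}\,z+h)$. We have
$\Phi(x)=\Lambda+\frac12\beta^2(1-q_0)$, and by assumption
$P(\beta',\beta h/\beta')=\Lambda+\frac14\beta'^2(1-q')^2$.

Let $B_u(\xi)$ denote $B(\xi)$ with $\beta^2$ replaced by $u$. Applying
(\ref{eq:comp}) with $\Delta=\frac12(\beta'q-\tilde\beta\tq)^2$ gives,
uniformly in $\xi$,
\begin{align}
 \frac{A(\xi)-B_{\tilde\beta^2}(\xi)}M+o(1)
 &\ge P(\beta',\beta h/\beta')-\frac{(\beta'-\tilde\beta)^2}4\nonumber\\
 &=\Phi(x)-\frac{\tilde\beta^2}4(1-q_0^2)
 =\Phi(x)-\int_0^{\tilde\beta^2}I_x(u)\,du .\label{eq:rs}
\end{align}
For $u\ge\tilde\beta^2$ let $\bar q=1-\sqrt{\lambda/u}\ge q_0$, and let
$\tau>0$. We use (\ref{eq:comp}) with
$\Delta=\frac\tau2\tq^2-\tau\bar q\,\tq$, and then Lemma~2 with
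$v=\tau\bar q$:
\[
 \frac{B_{u+\tau}(\xi)-B_u(\xi)}M
 \le\frac\tau4(1-\bar q)^2+\frac\tau2\,\bar q(1-\bar q)+o(1)
 =\tau I_x(u)+o(1).
\]
Sum this over a partition of $[\tilde\beta^2,\beta^2]$, and refine the
partition after letting $M\to\infty$. Together with (\ref{eq:alt}) and
(\ref{eq:rs}), this gives $\liminf G_{M,N}\ge\cP_\lambda(x)$. Combined with
{\em ii}, it proves {\em iii}. \qed

\medskip
\noindent{\em Discussion \qquad}
The cavity picture is usually justified by a separation of scales between
the reservoir and the added block. Theorem~1 shows that the variational
principle for the SK model needs no such separation. It needs enough
dimensions to support the susceptibility of the Parisi solution.

The same constant appears for two different reasons. On a reservoir of size
$\lambda M$, the field $\kappa$ acts as an SK interaction at inverse
temperature $b=\beta/\sqrt\lambda$. Lemma~2 says, in effect, that such an
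interaction forces $b\,(1-\langle\tq\rangle)\le1$ in a weak random field,
whatever the weights. In the construction, the same inequality is the
condition for the variances in (\ref{eq:r}) to be nonnegative. In zero
field it is saturated at $\lambda=1$ throughout the glass phase, because
the Parisi solution is marginally stable at $q=0$.

Below the threshold we have identified the limit of $G_{M,N}$ only under
the assumption in part {\em iii}. We expect (\ref{eq:curve}) to be an
equality in general, but we have not proved this. Nor have we treated the
$p$-spin interactions which are allowed in~\cite{ASS}, since Lemma~2 relies
on $\kappa$ being a quadratic form.

\end{document}
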